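\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dg}{\dagger}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pmin}{p_{q,\min}}
\newcommand{\XR}{X_{\R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{\bf The limits of reducing real to Hermitian optimization under constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
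Lovitz and Johnston minimize a real form on the sphere by extending it to a Hermitian form and running a hierarchy of eigencomputations, with error $O(1/k)$ at level $k$. They ask whether this works under polynomial equality constraints. We show that it does when every real feasible point is smooth: a one-parameter penalty makes the reduction exact, and the error is again $O(1/k)$. Singularities can defeat every choice of extension. We give a quadratic problem with quadratic constraints in $n\geq5$ variables for which every Hermitian extension of bidegree $(e,e)$ in the same variables, even one chosen anew at each level, has error at least $C^{-e}k^{-1/b}$, where $b=2^{n-4}+1$ and $C$ is an absolute constant. The exponent $1/b$ is attained for every $e\geq2$. For fixed $e$, a small constant accuracy therefore requires a level doubly exponential in $n$, while the real sum-of-squares hierarchy reaches it at level $n+O(1)$. For quadratic problems and fixed $e\geq2$, the best worst-case exponent is $2^{-\Theta(n)}$. This remains true if the multiplier of the hierarchy may be any Hermitian sum of squares that is nonzero on each component of the variety.
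\end{abstract}

\tableofcontents

\section{Introduction}

Let $p$ be a real form of degree $2d$ in $n\geq 2$ variables, and let $q_1,\dots,q_\ell$ be real forms. Let $X$ be the set of unit vectors of $\C^n$ at which all $q_i$ vanish, and suppose that $\XR=X\cap\R^n$ is nonempty. We consider the problem of computing
\begin{equation}\label{eq:problem}
\pmin=\min_{x\in\XR}p(x).
\end{equation}

When there are no constraints $q_i$, Lovitz and Johnston~\cite{LJ} solve~\eqref{eq:problem} in two steps. They replace $p$ by its maximally symmetric Gram operator $M(p)$, viewed as a Hermitian form. They then apply the \emph{Hermitian sum-of-squares} (HSOS) hierarchy, each level of which is an eigencomputation. The error at level $k$ is $O(1/k)$, and the semidefinite programs of the \emph{real sum-of-squares} (RSOS) hierarchy are avoided.

The second step is available under constraints as well, and \cite[Section~7]{LJ} asks whether the first step can be extended to match. It is shown there that $M(p)$ fails on a smooth conic. But $p$ has many other Hermitian extensions, and one may hope that a good choice always exists. We show that this hope is justified when $\XR$ is smooth, and we determine how badly it fails in general. Some definitions are deferred to Section~\ref{sec:background}.

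\subsection{The constrained RSOS and HSOS hierarchies}

Let $I$ be the ideal generated by the $q_i$. The RSOS bound at level $k$ is
\[
\gamma_k=\sup\{\gamma:\ p(x)\norm{x}^{2(k-d)}-\gamma\norm{x}^{2k}\text{ is a sum of squares of degree-$k$ forms modulo }I\}.
\]
Let $I_k^\perp\subseteq S^k(\C^n)$ be the space of symmetric tensors annihilated by the degree-$k$ part of $I$. For a Hermitian form $H$ of bidegree $(e,e)$ and $k\geq e$, the HSOS bound is the eigenvalue
\[
\mu_k(H)=\min\{\ip{\psi}{(H\otimes\one)\psi}:\ \psi\in I_k^\perp,\ \norm\psi=1\}.
\]
It increases to $H_{q,\min}=\min_{z\in X}H(z)$ as $k\to\infty$ \cite{CD,DJL}.

We call $H$ a \emph{lift} of $p$ if $H=p$ on $\XR$. Every lift satisfies $\mu_k(H)\leq H_{q,\min}\leq\pmin$. We call the lift \emph{exact} if $H_{q,\min}=\pmin$. The least error that a lift can achieve at level $k$ is
\[
\Delta_{e,k}=\inf\{\pmin-\mu_k(H):\ H\text{ is a lift of $p$ of bidegree }(e,e)\}.
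\]
Here $H$ may depend in any way on $p$, $q$ and $k$, and its coefficients may be arbitrarily large.

\begin{remark}
The definition also covers the generalized eigenvalue problems used in~\cite{LJ}. Suppose that $H$ lifts $p$, that $N=1$ on $\XR$, and that $\mu_k(H-\eta N)\geq0$. Then $H-\eta N+\eta\norm z^{2e}$ is a lift whose HSOS bound is at least $\eta$.
\end{remark}

\subsection{A penalized reduction}

Multiplying $p$ by $\norm x^2$ if necessary, assume $d\geq2$. Put
\[
P=M(p),\qquad Q(z)=\bigl(\norm z^4-|z^\T z|^2\bigr)\norm z^{2d-4}.
\]
The form $Q$ is nonnegative and vanishes exactly at the complex multiples of real vectors. Thus $P+\lambda Q$ is a lift for every $\lambda\in\R$. A point of $X$ is \emph{smooth} if the Jacobian of $(q_1,\dots,q_\ell)$ there has rank equal to the local codimension of their complex zero set.

\begin{theorem}[Penalized hierarchy]\label{thm:penalty}
The following hold, with implied constants independent of $k$.
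\begin{enumerate}
\item[(a)] If every point of $\XR$ is smooth, then for each sufficiently large $\lambda$ the lift $P+\lambda Q$ is exact, and $\pmin-\mu_k(P+\lambda Q)=O(1/k)$.
\item[(b)] For arbitrary constraints of degree at most $D$, where $D\geq2$,
\[
\pmin-\mu_k(P+k^{1-\alpha}Q)=O(k^{-\alpha}),\qquad \alpha=\frac1{D(6D-3)^{n-1}}.
\]
\item[(c)] Suppose that every form vanishing on $\XR$ vanishes on $X$. If $p$ has an exact lift of any bidegree, then $P+\lambda Q$ is exact for all sufficiently large $\lambda$.
\end{enumerate}
\end{theorem}

Part (a) applies to the conic of \cite[Proposition~7.2]{LJ}, and to Grassmannians in their Pl\"ucker embeddings. Part (c) shows that, when the real points are Zariski dense, no other penalty is exact more often.

\subsection{Lower bounds for every reduction}

We say that~\eqref{eq:problem} has a \emph{cusp of order $b\geq3$} if there is a real analytic arc $\nu:(-t_0,t_0)\to\XR$ with
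\begin{equation}\label{eq:cusp}
\nu(t)-\nu(-t)=O(t^b),\qquad p(\nu(t))=\pmin+t^2+O(t^3).
\end{equation}
The model is the minimization of $s$ on the curve $y^2=s^b$, with $b$ odd.

\begin{theorem}\label{thm:cusp}
If~\eqref{eq:problem} has a cusp of order $b$, then $p$ has no exact lift of any bidegree. Moreover, for each $e$ there is $c=c(p,q,e)>0$ such that $\Delta_{e,k}\geq c\,k^{-1/b}$ for all $k\geq e$.
\end{theorem}

Quadratic constraints can create a cusp of exponential order. Let $m\geq2$, $n=m+3$ and $b=2^{m-1}+1$. In the variables $z_0,\dots,z_m,y,v$, take the objective $p=2z_0z_1$ and the constraints
\begin{equation}\label{eq:family}
z_0z_{i+1}=z_i^2\quad(1\leq i<m),\qquad y^2=z_1z_m,\qquad z_1^2+\dots+z_m^2+y^2+v^2=z_0^2.
\end{equation}
Our main result concerns this problem.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that the following hold for~\eqref{eq:family}.
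\begin{enumerate}
\item[(a)] For all $k\geq e\geq1$,
\[
\Delta_{e,k}\geq C^{-e}\,k^{-1/b}\qquad\text{and}\qquad
\Delta_{e,k}\geq\frac{c}{b^2e^2}\Bigl(\frac ek\Bigr)^{1/b}.
\]
\item[(b)] For fixed $m$ and $e\geq2$, we have $\Delta_{e,k}=\Theta(k^{-1/b})$. This rate is attained by $P+k^{1-1/b}Q$.
\item[(c)] The RSOS bound satisfies $\pmin-\gamma_k\leq\frac1{4(k-m)^2}$ for all $k>m$.
\end{enumerate}
\end{theorem}

Fix $e$ and ask for accuracy $C^{-e}/2$, which does not depend on $n$. RSOS attains it at level $n+O(1)$, with matrices of size $2^{O(n)}$. Every lift of bidegree $(e,e)$ needs level $k>2^{2^{n-4}}$, and the matrix at that level has more than $k$ rows because the variety is a curve. The second inequality in (a) limits what a growing bidegree can do: accuracy $\varepsilon$ needs $k\geq2^b$ unless $e=\Omega(1/(b\sqrt\varepsilon))$. In its dependence on $\varepsilon$, this bidegree matches the level at which RSOS already solves the problem.

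The HSOS hierarchy multiplies by a power of $\norm z^2$. The exponent stays exponentially small even if we optimize over the multiplier too.

\begin{theorem}\label{thm:multiplier}
For~\eqref{eq:family}, let $H$ be a lift of bidegree $(e,e)$. Let $W$ be a Hermitian sum of squares of bidegree $(k,k)$, $k\geq1$, that does not vanish identically on any irreducible component of the complex variety. If $(H+\eta\norm z^{2e})W$ is positive semidefinite on $I_{k+e}^\perp$, then
\[
\eta\geq c_{n,e}\,k^{-32n^e/2^n},
\]
where $c_{n,e}>0$ depends only on $n$ and $e$.
\end{theorem}

Here $\pmin=0$, so $\eta$ is the error of the certificate. Together with Theorem~\ref{thm:penalty}(b) for $D=2$, these results show that the best worst-case exponent for quadratic problems is $2^{-\Theta(n)}$ for each fixed $e\geq2$, with or without a choice of multiplier.

\begin{remark}
The lower bounds use only points of complexified real arcs. They therefore persist if $I$ is replaced by any homogeneous ideal vanishing on $\XR$, provided in Theorem~\ref{thm:multiplier} that $W$ is not identically zero on the arc. They concern lifts in the original variables. They do not cover reformulations that add variables to resolve the singularity, or spectral relaxations that do not arise from a lift.
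\end{remark}

\subsection{Related work}

The closest work is~\cite{LJ}, whose Proposition~7.2 shows that the particular lift $M(p)$ need not be exact under constraints. For that lift on the sphere, Blomenhofer and Laurent~\cite{BL} prove a lower bound of $\Omega(1/k^2)$. We know of no earlier bound that holds for all lifts. Moreno and Chandrasekaran~\cite{MC} construct generalized eigenvalue relaxations for equality-constrained problems, which specialize to those of~\cite{LJ} on the sphere. Convergence of the constrained HSOS hierarchy is due to Catlin and D'Angelo~\cite{CD} and, in the form used here, to Derksen, Johnston and Lovitz~\cite{DJL}.

Several ingredients of our proofs have precedents. The Cauchy--Schwarz inequality at pairs of points is a standard obstruction to being a Hermitian sum of squares~\cite{CD,Var}. Stengle~\cite{Ste} used a constraint raised to an odd power, together with polynomial approximation, to bound the degrees of real certificates. Our Chebyshev arguments are of that type; see also~\cite{HS} for univariate RSOS rates. Repeated squaring is a familiar source of doubly exponential coefficients in certificates~\cite{OD}. Here it forces a doubly exponential \emph{degree}, on an instance where real certificates have linear degree. Our upper bounds use the measurement argument behind the quantum de Finetti theorem~\cite{CKMR}, and use Chow forms to measure distance to a variety, as in~\cite{Bro}.

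\section{Background and notation}\label{sec:background}

\subsubsection*{Hermitian forms}

A Hermitian form of bidegree $(e,e)$ is a Hermitian operator $H$ on $S^e(\C^n)$, extended by zero to $(\C^n)^{\otimes e}$. We write $H(z)=\ip{z^{\otimes e}}{Hz^{\otimes e}}$, with inner products antilinear in the first argument. When $H$ acts on a tensor with more than $e$ factors, it acts on the first $e$. The polarization of $H$ is $\ip{w^{\otimes e}}{Hz^{\otimes e}}$, and the polarization of a product of forms is the product of their polarizations. A Hermitian sum of squares is a form $\norm{w(z)}^2$, where $w$ is a vector of holomorphic forms of a common degree. The only properties of $P=M(p)$ that we use are that it is real symmetric and that $P(x)=p(x)$ for real $x$.

If all $q_i$ vanish at $z$, then $z^{\otimes k}\in I_k^\perp$. If $\psi\in I_k^\perp$ and $f\in I$ is a form of degree at most $k$, then the contraction $(f\otimes\one)\psi$ is zero. In particular, $I_{j+\kappa}^\perp\subseteq I_j^\perp\otimes I_\kappa^\perp$.

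\subsubsection*{Decomposing a symmetric tensor at a point}

Given a unit vector $x$, write $\phi\in S^\kappa(\C^n)$ as an orthogonal sum $\sum_i\phi^{(i)}$, where $\phi^{(i)}$ has $i$ factors in $x^\perp$ and the rest in $\C x$. For a unit vector $\phi$, put
\[
\beta(x,\phi)=\norm{((\one-xx^\dg)\otimes\one)\phi}^2=\sum_i\frac i\kappa\norm{\phi^{(i)}}^2 .
\]
Let $D_j=\dim S^j(\C^n)$, and let $dw$ be the uniform probability measure on the complex unit sphere. By Schur's lemma, $D_j\int(ww^\dg)^{\otimes j}dw$ is the identity on $S^j(\C^n)$. Likewise, if a unit vector $\chi\in S^j(\C^n)$ is decomposed at $w$, then
\begin{equation}\label{eq:schur}
D_j\int\norm{\chi^{(i)}}^2\,dw=\dim S^i(\C^{n-1}).
\end{equation}

\subsubsection*{Standard facts}

\begin{enumerate}
\item[(F1)] \emph{Chow form} \cite[Chapter~3]{GKZ}. For an irreducible projective variety $Y$ of dimension $\delta$ in $\mathbb P(\C^n)$, there is a polynomial $\mathrm{Ch}_Y$ on $\mathrm{Hom}(\C^n,\C^{\delta+1})$ that vanishes at $B$ exactly when $\mathbb P(\ker B)$ meets $Y$.
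\item[(F2)] \emph{Effective \L ojasiewicz inequality} \cite{KS}. If $F:\R^n\to\R^N$ is a polynomial map of degree at most $D$, then near each zero of $F$ we have $\norm{F(x)}\geq c\dist(x,F^{-1}(0))^{D(6D-3)^{n-1}}$ for some $c>0$.
\item[(F3)] \emph{M\"untz's distance formula} \cite{BE}. If $\Lambda$ is a finite set of nonnegative integers, the distance in $L^2[0,1]$ from $u^j$ to the span of $\{u^\lambda:\lambda\in\Lambda,\ \lambda\neq j\}$ is
\[
\frac1{\sqrt{2j+1}}\prod_{\lambda\in\Lambda\setminus\{j\}}\frac{|\lambda-j|}{\lambda+j+1}.
\]
\item[(F4)] \emph{Markov and Luk\'acs} \cite{BE}. A polynomial $R$ of degree at most $N$ satisfies $\max_{[0,1]}|R'|\leq2N^2\max_{[0,1]}|R|$. A polynomial of degree at most $2J$ that is nonnegative on $[-1,1]$ equals $\sigma_0+(1-s^2)\sigma_1$, where $\sigma_0$ and $\sigma_1$ are sums of squares of degrees at most $2J$ and $2J-2$.
\item[(F5)] \emph{Crofton's formula} \cite{San}. The length of a $C^1$ curve on a Euclidean unit sphere is $\pi$ times the mean number of times it meets a uniformly random hyperplane through the origin.
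\end{enumerate}

Let $T_L$ be the Chebyshev polynomial of degree $L$, and put $A_L(u)=\frac12(1-T_L(1-2u))$. Then $A_L(\sin^2\theta)=\sin^2(L\theta)$, and $T_L$ is convex on $[1,\infty)$. Hence $A_L(0)=0$, $A_L'(0)=L^2$, and
\begin{equation}\label{eq:cheb}
0\leq A_L(u)\leq\min\{1,L^2u\}\quad(0\leq u\leq1),\qquad A_L(u)\leq L^2u\quad(u\leq0).
\end{equation}

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on the level.

\section{Hermitian optimization on a variety}\label{sec:hermitian}

This section contains two tools for the upper bounds. The first replaces a vector of $I_k^\perp$ by a mixture of vectors concentrated near points of $X$. The second expands a Hermitian form around such a point. The lower bounds use neither.

\subsection{Localization}

For a unit vector $w$, let $r(w)=\min_{x\in X}\norm{ww^\dg-xx^\dg}_\infty$. This is the sine of the angle between $w$ and $X$. Constants in this subsection depend only on $I$.

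\begin{lemma}\label{lem:chow}
There is an integer $E$ with the following property. For each unit vector $w$ with $r=r(w)>0$, there is a form $f\in I$ of degree $E$ such that
\[
f(w+u)=1+f_1(u)+\dots+f_E(u)\qquad(u\in w^\perp),
\]
where $f_i$ is homogeneous of degree $i$ and has Euclidean tensor norm at most $(C/r)^i$.
\end{lemma}

\begin{proof}
Let $Y$ be an irreducible component of the projective variety, of dimension $\delta$. Let $\mathcal B$ be the set of $B\in\mathrm{Hom}(\C^n,\C^{\delta+1})$ with $\norm B_\infty\leq1$ and $Bw=0$. As $w\notin Y$, a general subspace of codimension $\delta+1$ through $w$ misses $Y$. So $\mathrm{Ch}_Y$ is not identically zero on $\mathcal B$. Choose $B\in\mathcal B$ maximizing $|\mathrm{Ch}_Y|$. By equivalence of norms on polynomials of bounded degree, $\mathrm{Ch}_Y$ is Lipschitz on $\mathcal B$ with constant $C|\mathrm{Ch}_Y(B)|$. The constant $C$ is uniform in $w$, because the sets $\mathcal B$ are linearly isometric.

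Let $\zeta$ be a unit vector representing a point of $Y$. Its component in $w^\perp$ has norm at least $r$; let $\hat u$ be the direction of this component. The operator $B(\one-\hat u\hat u^\dg)\in\mathcal B$ kills $\zeta$, so $\mathrm{Ch}_Y$ vanishes there. The Lipschitz bound gives $\norm{B\hat u}\geq c$. Therefore $\norm{B\zeta}\geq cr$.

For $u\in w^\perp$, put
\[
h_Y(u)=\mathrm{Ch}_Y\bigl(B-(Bu)w^\dg\bigr)/\mathrm{Ch}_Y(B).
\]
Then $h_Y(0)=1$, and $h_Y(u)=0$ whenever $w+u$ represents a point of $Y$. Conversely, if $h_Y(u)=0$, then $B\zeta=\ip w\zeta Bu$ for some $\zeta$ as above, which forces $\norm u\geq cr$.

Multiply the $h_Y$ over all components, homogenize with $w^\dg z$ to a fixed degree, and multiply once more by $w^\dg z$. The result vanishes on $X$. A fixed power of $\sqrt I$ is contained in $I$, so a fixed power $f$ of this form lies in $I$. Its degree $E$ does not depend on $w$, we have $f(w)=1$, and $f(w+u)\neq0$ for $\norm u<cr$. Factoring along lines through $u=0$ gives $|f_i(u)|\leq\binom Ei(\norm u/cr)^i$. Equivalence of norms completes the proof.
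\end{proof}

\begin{lemma}\label{lem:local}
Let $k$ be sufficiently large, let $\kappa=\lfloor k/2\rfloor$, and let $\psi\in I_k^\perp$ be a unit vector. There is a random pair $(x,\phi)$, with $x\in X$ and $\phi$ a unit vector of $I_\kappa^\perp$, such that $\E\,\phi\phi^\dg$ is the partial trace of $\psi\psi^\dg$ over $k-\kappa$ factors, and $\E\,\beta(x,\phi)\leq C/k$.
\end{lemma}

\begin{proof}
Put $j=k-\kappa\geq E$. First let $\chi\in I_j^\perp$ be a unit vector, decomposed at $w$, and suppose $r=r(w)>0$. Pairing $\chi$ with $f(z)(w^\dg z)^{j-E}$, where $f$ is from Lemma~\ref{lem:chow}, gives
\[
|\ip{w^{\otimes j}}\chi|\leq\sum_{i=1}^E\norm{f_i}\binom ji^{-1/2}\norm{\chi^{(i)}}
\leq\sum_{i=1}^E\Bigl(\frac{C}{r\sqrt j}\Bigr)^i\norm{\chi^{(i)}}.
\]
Use this when $r\sqrt j\geq C$, and use $|\ip{w^{\otimes j}}\chi|=\norm{\chi^{(0)}}$ otherwise. For every $w$ we obtain
\[
r(w)\,|\ip{w^{\otimes j}}\chi|\leq Cj^{-1/2}\sum_{i=0}^E\norm{\chi^{(i)}}.
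\]
By~\eqref{eq:schur},
\begin{equation}\label{eq:dist}
D_j\int r(w)^2\,|\ip{w^{\otimes j}}\chi|^2\,dw\leq C/j.
\end{equation}

Now let $\psi_w=((w^\dg)^{\otimes j}\otimes\one)\psi\in I_\kappa^\perp$. Draw $w$ with density $D_j\norm{\psi_w}^2$, put $\phi=\psi_w/\norm{\psi_w}$, and choose $x\in X$ attaining $r(w)$, measurably in $w$. Schur's lemma gives the claim about $\E\,\phi\phi^\dg$. Applying~\eqref{eq:dist} to the Schmidt vectors of $\psi\in I_j^\perp\otimes I_\kappa^\perp$ gives $\E\,r(w)^2\leq C/j$. Also,
\[
\E\,\beta(w,\phi)=1-D_j\int\norm{((w^\dg)^{\otimes(j+1)}\otimes\one)\psi}^2dw
=1-\frac{D_j}{D_{j+1}}=\frac{n-1}{j+n}.
\]
The lemma follows from $\sqrt{\beta(x,\phi)}\leq\sqrt{\beta(w,\phi)}+r(w)$.
\end{proof}

\subsection{First-order expansion}

We write $\partial_aF(x)$ for the derivative of $s\mapsto F(x+sa)$ at $s=0$, with $s$ real.

\begin{lemma}\label{lem:expand}
Let $x\in\C^n$ and $\phi\in S^\kappa(\C^n)$ be unit vectors, and put $\beta=\beta(x,\phi)$. There is $a\in x^\perp$ with $\norm a\leq\sqrt\beta$ such that every Hermitian form $H$ of bidegree $(e,e)$, $e\leq\kappa$, satisfies
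\[
|\ip\phi{H\phi}-H(x)-\partial_aH(x)|\leq C_e\norm H_\infty(\beta+1/\kappa).
\]
If $x\in X$, $\phi\in I_\kappa^\perp$ and $\kappa\geq\deg q_i$, then also $|\partial_aq_i(x)|\leq C(\beta+1/\kappa)$.
\end{lemma}

\begin{proof}
Define $a\in x^\perp$ by $\ip ha=\ip\phi{(xh^\dg\otimes\one)\phi}$ for $h\in x^\perp$. Then $\norm a\leq\sqrt\beta$.

Normalize $\norm H_\infty=1$, and let $\Pi=xx^\dg$. For $S\subseteq\{1,\dots,e\}$, obtain $\phi_S$ from $\phi$ by applying $\one-\Pi$ to the factors in $S$, and $\Pi$ to the others among the first $e$. Then $\ip\phi{H\phi}=\sum_{S,T}\ip{\phi_S}{H\phi_T}$. Up to complex conjugation, there are four kinds of terms.

If $S=T=\emptyset$, the term is $H(x)\norm{\phi_\emptyset}^2$, and $1-e\beta\leq\norm{\phi_\emptyset}^2\leq1$. If $S$ and $T$ are both nonempty, the term has modulus at most $\beta$.

Suppose $S=\emptyset$ and $|T|\geq2$. By symmetry of $\phi$, we have $\norm{\phi^{(i)}_T}\leq(i/\kappa)\norm{\phi^{(i)}}$. The vector $H\phi_T^{(i)}$ pairs only with $\phi_\emptyset^{(i-|T|)}$. So the term has modulus at most
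\[
\sum_i\frac i\kappa\norm{\phi^{(i)}}\,\norm{\phi^{(i-|T|)}}\leq\beta+\frac e\kappa.
\]

Finally, suppose $S=\emptyset$ and $|T|=1$. Define $h\in x^\perp$ by $\ip hu=\ip{x^{\otimes e}}{H(u\otimes x^{\otimes(e-1)})}$ for $u\in x^\perp$. The term equals $\ip\phi{(xh^\dg\otimes\Pi^{\otimes(e-1)}\otimes\one)\phi}$. Replacing $\Pi^{\otimes(e-1)}$ by the identity changes it by at most $e\beta$ and yields $\ip ha$. These $e$ terms and their conjugates thus contribute $2e\re\ip ha=\partial_aH(x)$, up to $2e^2\beta$. This proves the first claim.

For the second, apply the first to
\[
H(z)=\re\Bigl(\zeta\, q_i(z)\,\overline{(x^\dg z)}^{\,\deg q_i}\Bigr),\qquad|\zeta|=1.
\]
Here $\ip\phi{H\phi}=0$ because $(q_i\otimes\one)\phi=0$. Also $H(x)=0$ and $\partial_aH(x)=\re(\zeta\,\partial_aq_i(x))$.
\end{proof}

\section{Proof of convergence}

In this section we prove Theorem~\ref{thm:penalty}. Constants may depend on $p$ and $q$.

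\subsection{Reduction from real to Hermitian optimization on a variety}

Let $z$ be a unit vector. After multiplying by a phase, we can write $z=x+i\xi$ with $x,\xi$ real, $x\perp\xi$ and $\norm\xi\leq\norm x$. Put $\hat z=x/\norm x$. Then
\[
Q(z)=4\norm x^2\norm\xi^2\geq2\norm\xi^2,\qquad\norm{\hat z-x}\leq\norm\xi^2.
\]

\begin{lemma}\label{lem:real}
If $H$ is a Hermitian form whose operator is real, then $H(z)=H(\hat z)+O(Q(z))$ on the unit sphere. If $f$ is a real form vanishing on $X$, then $f(\hat z)=O(Q(z))$ for $z\in X$.
\end{lemma}

\begin{proof}
Both $H(x+i\xi)$ and $\re f(x+i\xi)$ are polynomials that are even in $\xi$. They therefore differ from $H(x)$ and $f(x)$ by $O(\norm\xi^2)$. Replacing $x$ by $\hat z$ costs another $O(\norm\xi^2)$.
\end{proof}

Suppose that $\dist(x,\XR)\leq C\max_i|q_i(x)|^\alpha$ for all real unit vectors $x$, where $0<\alpha\leq1$. Lemma~\ref{lem:real} then gives $\dist(\hat z,\XR)\leq CQ(z)^\alpha$ on $X$, and hence
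\begin{equation}\label{eq:holder}
P(z)\geq\pmin-\lambda_0Q(z)^\alpha\qquad(z\in X)
\end{equation}
for some $\lambda_0$. If every point of $\XR$ is smooth, the implicit function theorem and compactness allow $\alpha=1$. So $P+\lambda Q$ is exact for $\lambda\geq\lambda_0$. In general, (F2) applied to $(q_1,\dots,q_\ell,\norm x^2-1)$ and compactness give~\eqref{eq:holder} with the $\alpha$ of Theorem~\ref{thm:penalty}(b).

\begin{proof}[Proof of Theorem~\ref{thm:penalty}(c)]
Let $H$ be an exact lift of bidegree $(e,e)$. Since $X$ is closed under conjugation, we may replace $H(z)$ by $\frac12(H(z)+H(\bar z))$ and assume that its operator is real. The real form
\[
f(x)=H(x)(x^\T x)^d-p(x)(x^\T x)^e
\]
vanishes on $\XR$, hence on $X$. By Lemma~\ref{lem:real}, $H(z)-P(z)=f(\hat z)+O(Q(z))=O(Q(z))$ on $X$. So $P+\lambda Q\geq H\geq\pmin$ on $X$ when $\lambda$ is large.
\end{proof}

\subsection{The penalized hierarchy}

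Fix a unit vector $\psi\in I_k^\perp$ with $k$ large. Take $(x,\phi)$ from Lemma~\ref{lem:local}, and take $a$ and $\beta$ from Lemma~\ref{lem:expand}. For $H$ of bidegree $(d,d)$ we have $\ip\psi{H\psi}=\E\ip\phi{H\phi}$. We use the fact that a nonnegative $C^2$ function $F$ on a manifold satisfies $\norm{\nabla F}\leq C\sqrt F$ on compact subsets.

\begin{proof}[Proof of Theorem~\ref{thm:penalty}(a)]
Fix $\lambda>\lambda_0$ and let $H=P+\lambda Q-\pmin\norm z^{2d}$. By~\eqref{eq:holder} with $\alpha=1$, we have $H\geq(\lambda-\lambda_0)Q$ on $X$. The smooth points form an open, phase-invariant subset of $X$. So for some $c_0>0$, the compact set $U=\{x\in X:Q(x)\leq c_0\}$ consists of smooth points. We claim that
\begin{equation}\label{eq:grad}
|\partial_aH(x)|\leq H(x)+C(\beta+1/\kappa).
\end{equation}

If $x\notin U$, then $H(x)\geq(\lambda-\lambda_0)c_0$ and $|\partial_aH(x)|\leq C\sqrt\beta$, which gives~\eqref{eq:grad}.

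If $x\in U$, let $a'$ be the orthogonal projection of $a$ onto the kernel of the Jacobian at $x$. The Jacobian has locally constant rank on $U$, so Lemma~\ref{lem:expand} gives $\norm{a-a'}\leq C(\beta+1/\kappa)$. The kernel contains $x$, so $a'\perp x$. Thus $a'$ is tangent to the manifold $X$ at $x$. Since $H\geq0$ on $X$, we get $|\partial_{a'}H(x)|\leq C\sqrt{H(x)\beta}$. This again gives~\eqref{eq:grad}.

By Lemma~\ref{lem:expand} and~\eqref{eq:grad}, $\ip\phi{H\phi}\geq-C(\beta+1/\kappa)$. Taking expectations gives $\mu_k(H)\geq-C/k$.
\end{proof}

Theorem~\ref{thm:penalty}(b) is a case of the following proposition.

\begin{prop}\label{prop:holder}
If~\eqref{eq:holder} holds with $\alpha\leq1/2$, then $\pmin-\mu_k(P+k^{1-\alpha}Q)=O(k^{-\alpha})$.
\end{prop}

\begin{proof}
Put $\lambda=k^{1-\alpha}$. As $Q\geq0$ on all of $\C^n$, we have $|\partial_aQ(x)|\leq Q(x)/2+C\beta$. Lemma~\ref{lem:expand} gives
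\[
\ip\phi{(P+\lambda Q)\phi}\geq\pmin+\Bigl(\frac\lambda2Q(x)-\lambda_0Q(x)^\alpha\Bigr)-C\sqrt\beta-C\lambda(\beta+1/\kappa).
\]
The bracket is at least $-C\lambda^{-\alpha/(1-\alpha)}=-Ck^{-\alpha}$. The last two terms have expectations $O(k^{-1/2})$ and $O(\lambda/k)=O(k^{-\alpha})$.
\end{proof}

\section{Proof of the lower bounds}

At level $k$, the tensors $x^{\otimes k}$ and $x'^{\otimes k}$ have substantial overlap when $\norm{x-x'}\leq k^{-1/2}$. Positive semidefiniteness then bounds the polarization of a lift at $(x,x')$ by its values at $x$ and $x'$. For real feasible points, these values are prescribed. We apply this to the pairs $(\nu(t),\nu(-t))$ on the two sides of a cusp. When $t$ is made imaginary, such a pair becomes a complex point and its conjugate, where the lift is forced to dip below $\pmin$.

\subsection{Cusps}

Subtracting a multiple of $\norm x^{2d}$, assume $\pmin=0$. Extend the arc $\nu$ of~\eqref{eq:cusp} holomorphically to a disc around $0$. For a lift $H$ of bidegree $(e,e)$ and $\eta\in\R$, put
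\[
G=H+\eta\norm z^{2e},\qquad g(t,t')=(\nu(t')^{\otimes e})^\T\,G\,\nu(t)^{\otimes e},\qquad f(t)=\frac{g(t,-t)+g(-t,t)}2 .
\]
The function $g$ is holomorphic, and $g(t,t)=\eta+p(\nu(t))$. If $\eta=-\mu_k(H)$ is the error of $H$ at level $k$, then $\eta\geq0$, $\mu_k(G)=0$, and $G\geq0$ on $X$.

\begin{lemma}\label{lem:pair}
Let $\delta(t)=\nu(t)^{\otimes e}-\nu(-t)^{\otimes e}$.
\begin{enumerate}
\item[(i)] We have
\[
f(t)=\eta+\tfrac12\bigl(p(\nu(t))+p(\nu(-t))\bigr)-\tfrac12\,\delta(t)^\T G\,\delta(t).
\]
In particular, the Taylor series of $f$ is $\eta+t^2$ plus terms of degree at least four.
\item[(ii)] If $G\geq0$ on $X$, then $f(i\theta)\geq0$ for all real $\theta$ in the disc.
\item[(iii)] If $\mu_k(G)\geq0$, then for real $t$,
\[
|f(t)|\,|\ip{\nu(t)}{\nu(-t)}|^{k}\leq\eta+\max_\pm p(\nu(\pm t)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), expand $\delta^\T G\delta$. The claim about the Taylor series holds because $f$ is even and $\delta=O(t^b)$.

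For (ii), the $q_i$ vanish on the complexified arc, and $\nu(-i\theta)=\overline{\nu(i\theta)}$. So $g(i\theta,-i\theta)=G(\nu(i\theta))\geq0$, and likewise with $-\theta$.

For (iii), the vectors $\nu(\pm t)^{\otimes k}$ lie in $I_k^\perp$, where $G\otimes\one$ is positive semidefinite. The Cauchy--Schwarz inequality gives
\[
|g(\pm t,\mp t)|\,|\ip{\nu(t)}{\nu(-t)}|^{k-e}\leq\sqrt{g(t,t)\,g(-t,-t)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cusp}]
For an exact lift, we could take $\eta=0$ in (i) and (ii). This would give $0\leq f(i\theta)=-\theta^2+O(\theta^4)$, which is impossible.

Now fix $e$. All the functions $f$ lie in one finite-dimensional space of holomorphic functions. Choose a basis $\varphi_j(t)=t^{o_j}(1+O(t))$ of this space with distinct orders $o_j$. As $\rho\to0$, the functions $\rho^{-o_j}\varphi_j(\rho t)$ converge to the monomials $t^{o_j}$ uniformly on the unit disc. Hence, for all small $\rho$ and all $f$ in the space,
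\begin{equation}\label{eq:doubling}
\max_{t\in\C,\ |t|\leq\rho}|f(t)|\leq C\max_{-\rho\leq t\leq\rho}|f(t)|.
\end{equation}

Let $\eta=-\mu_k(H)$ and $\rho=c_0k^{-1/(2b)}$, with $c_0>0$ small. We may assume $\eta\leq\rho^2$. For real $t$,
\[
\ip{\nu(t)}{\nu(-t)}=1-\tfrac12\norm{\nu(t)-\nu(-t)}^2\geq1-Ct^{2b}.
\]
So (iii) gives $|f|\leq C\rho^2$ on $[-\rho,\rho]$, and~\eqref{eq:doubling} extends this bound to the disc of radius $\rho$. By (i), (ii) and Cauchy's estimates,
\[
0\leq f(i\theta\rho)\leq\eta-\theta^2\rho^2+C\theta^4\rho^2\qquad(0<\theta\leq1/2).
\]
A small constant $\theta$ gives $\eta\geq c\rho^2$. None of the constants depends on $H$ or $k$.
\end{proof}

\subsection{Quadratic constraints}

We turn to~\eqref{eq:family}. On $\XR$ we have $z_0^2=1/2$, so $p=s$ where $s=z_1/z_0$. The constraints give $s^b=(y/z_0)^2$. Since $b$ is odd, $p\geq0$ on $\XR$. For $|t|^2\leq1/2$, define
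\[
\nu_\pm(t)=\tfrac1{\sqrt2}\bigl(1,\,t^2,\,t^4,\dots,t^{2^m},\,t^b,\,\pm\omega(t^2)\bigr),\qquad
\omega(s)=\Bigl(1-s^b-\sum_{i=1}^ms^{2^i}\Bigr)^{1/2}.
\]
The radicand is within $1/2$ of $1$, so these arcs are holomorphic. For real $t$ they lie in $\XR$, and
\[
p(\nu_\pm(t))=t^2,\qquad\ip{\nu_\pm(t)}{\nu_\pm(-t)}=1-t^{2b}.
\]
Thus $\pmin=0$, and both arcs are cusps of order $b$. It remains to control the constants, all of which are absolute in this subsection.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\eta=-\mu_k(H)$. Let $f_\pm$ be the function $f$ for the arc $\nu_\pm$, and define $F$ by
\[
F(t^2)=\tfrac12\bigl(f_+(t)+f_-(t)\bigr).
\]
The function $g(t,-t)$ is a linear combination of products of $2e$ coordinates of $\nu_\pm(t)$. The two averages, over $t\mapsto-t$ and over the sign, remove the products that are odd in $y$ or in $v$. In terms of $s=t^2$, each $z_i$ with $i\geq1$ is a multiple of $s^{2^{i-1}}$, and $y^2$ and $v^2$ are quadratic forms in $z_0,\dots,z_m$. Hence $F(s)$ is a polynomial with exponents in
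\[
\Lambda=\{0\leq\lambda\leq2^me:\ \lambda\text{ has at most $2e$ ones in binary}\}.
\]
By Lemma~\ref{lem:pair},
\begin{equation}\label{eq:F}
F(0)=\eta,\quad F'(0)=1,\quad F\geq0\text{ on }[-\tfrac12,0],\quad|F(s)|\leq\frac{\eta+s}{(1-s^b)^k}\text{ on }[0,\tfrac12].
\end{equation}
In particular, $F$ has real coefficients.

\medskip\noindent\emph{The first bound.}
The interval $[2^i,2^{i+1})$ contains $\binom il$ integers with $l+1$ ones in binary, and $\sum_{i\geq0}\binom il2^{-i}=2$. Therefore
\begin{equation}\label{eq:muntz}
\sum_{\lambda\in\Lambda\setminus\{0\}}\frac1\lambda\leq4e,
\end{equation}
whatever the value of $m$. Put $r=\frac12k^{-1/b}$. We may assume $\eta\leq r$. On $[0,r]$ we have $(1-s^b)^k\geq1-2^{-b}\geq7/8$. So $F(ru)/r=\sum_jc_ju^j$ is bounded by $3$ on $[0,1]$, and (F3) gives
\[
|c_j|\leq3\sqrt{2j+1}\prod_{\lambda\in\Lambda\setminus\{j\}}\frac{\lambda+j+1}{|\lambda-j|}.
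\]
Let $j\geq2$. Every factor is at least $1$, so the factors with $\lambda\leq2j$ contribute at most
\[
\prod_{0\leq\lambda\leq2j,\ \lambda\neq j}\frac{\lambda+j+1}{|\lambda-j|}=\frac{(3j+1)!}{(2j+1)\,(j!)^3}\leq2\cdot27^j.
\]
A factor with $\lambda>2j$ equals $1+\frac{2j+1}{\lambda-j}\leq\exp(5j/\lambda)$. By~\eqref{eq:muntz}, we obtain $|c_j|\leq K^j$ with $K=C\exp(20e)$.

Evaluate at $u=-\theta$, where $\theta=1/(4K^2)$. By~\eqref{eq:F},
\[
0\leq\frac\eta r-\theta+\sum_{j\geq2}(K\theta)^j\leq\frac\eta r-\frac\theta2 .
\]
Thus $\eta\geq r/(8K^2)\geq C^{-e}k^{-1/b}$.

\medskip\noindent\emph{The second bound.}
Now put $r=\frac12(e/k)^{1/b}$, $L=be$ and $\xi=\eta L^2/r$. We may assume $\xi\leq1$. Define
\[
\Phi(u)=\frac{A_L(u)}{L^2u},\qquad R(u)=\frac{F(ru)}r\,(1-u)^e\,\Phi(u).
\]
The polynomial $R$ has degree at most $2^me+e+L\leq3L$. It is nonnegative on $[-1,0]$ by~\eqref{eq:cheb} and~\eqref{eq:F}. For $0\leq u\leq1$,
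\[
(1-(ru)^b)^{-k}\leq\exp\bigl(2k(ru)^b\bigr)\leq\exp(eu),\qquad(1-u)^e\leq\exp(-eu).
\]
So $|R(u)|\leq(\eta/r+u)\Phi(u)\leq2/L^2$ there. Markov's inequality gives $|R^{(j)}(0)|\leq2(18L^2)^j/L^2$ and $|\Phi'(0)|\leq2L^2$. Also
\[
R(0)=\frac\xi{L^2},\qquad R'(0)=1+\frac\xi{L^2}\bigl(\Phi'(0)-e\bigr)\geq1-3\xi.
\]
By Taylor's formula,
\[
0\leq L^2R(-\theta/L^2)\leq\xi-\theta(1-3\xi)+C\theta^2\qquad(0<\theta\leq1).
\]
A small constant $\theta$ gives $\xi\geq c$, that is, $\eta\geq cr/L^2$.
\end{proof}

\subsection{Upper bounds for the same problem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Modulo $I$ we have $z_1^{b-1}\equiv z_0^{b-2}z_m$, so $p^b\equiv2^b(z_0^{b-1}y)^2$. By Lemma~\ref{lem:real}, $p(\hat z)^b\geq-CQ(z)$ and $P(z)=p(\hat z)+O(Q(z))$ on $X$. Hence~\eqref{eq:holder} holds with $\alpha=1/b$. Proposition~\ref{prop:holder} gives the upper bound for $e=2$. Multiplying a lift by $\norm z^2$ does not change $\mu_k$, so the same bound holds for each $e\geq2$. The lower bound is part (a).
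\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $L=2(k-m)$ and $J=(b-1)L/2+1$. Since $b-1$ is even, \eqref{eq:cheb} shows that $s(1-A_L(s)^{b-1})$ is nonnegative on $[0,1]$ and on $[-1,-L^{-2}]$. On $[-L^{-2},0]$ it is at least $-L^{-2}$. By (F4),
\begin{equation}\label{eq:sos}
s+L^{-2}=s^b\bigl(A_L(s)/s\bigr)^{b-1}+\sigma_0(s)+(1-s^2)\sigma_1(s),
\end{equation}
where $(A_L/s)^{b-1}$, $\sigma_0$ and $\sigma_1$ are sums of squares of polynomials of degree at most $J$.

Set $z_0=1$ and $s=z_1$, and work modulo the constraints. Then
\[
s^b\equiv y^2,\qquad1-s^2\equiv z_2^2+\dots+z_m^2+y^2+v^2.
\]
For $j\leq J$, binary expansion writes $s^j$ as $z_m^{\lfloor j/(b-1)\rfloor}$ times at most $m-1$ other variables. This monomial has degree at most $L/2+m-1=k-1$. So~\eqref{eq:sos} expresses $z_1+L^{-2}$, modulo the constraints, as a sum of squares of polynomials of degree at most $k$.

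The $m+1$ quadrics and $z_0$ have just two common zeros in $\mathbb P^{m+2}$. Hence they form a regular sequence, and $z_0$ is not a zero divisor modulo $I$. We may therefore homogenize: $z_0^{2k-1}z_1+L^{-2}z_0^{2k}$ is a sum of squares modulo $I$. Since $\norm x^2\equiv2z_0^2$, so is $p\norm x^{2k-2}+L^{-2}\norm x^{2k}$. Thus $\gamma_k\geq-L^{-2}$.
\end{proof}

\subsection{Arbitrary multipliers}

A general multiplier may separate the two sides of the cusp. It cannot separate all nearby points on one side, and this is enough to bound the size of the lift.

\begin{proof}[Proof of Theorem~\ref{thm:multiplier}]
Constants now depend on $n$ and $e$. Use the arc $\nu=\nu_+$, and the notation $G,g,f$ above. The variety is a curve, so the Zariski closure of the arc is one of its components. Hence $W$ is not identically zero on the arc. Since $GW\geq0$ on $X$ and $W>0$ on a dense subset, $G\geq0$ on $X$. In particular $\eta\geq0$, and we may assume $\eta\leq1$.

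Let $\varphi_1,\dots,\varphi_N$ be a basis for the restrictions to $\nu$ of the real forms of degree $e$. Then $N\leq n^e$, and we can write
\[
g(t,t')=\sum_{i,j}G_{ij}\,\varphi_i(t')\varphi_j(t).
\]
Fix a compact interval $\mathcal J\subset(0,1/2)$ on which the Wronskian of the $\varphi_i$ does not vanish. At each point of $\mathcal J$, the Taylor polynomial of degree $N-1$ of $\sum_ia_i\varphi_i$ has a coefficient of size at least $c\max_i|a_i|$. So for every subinterval $\mathcal J'$ of sufficiently small length $h$,
\begin{equation}\label{eq:wronskian}
\max_i|a_i|\leq Ch^{-(N-1)}\max_{\mathcal J'}\Bigl|\sum_ia_i\varphi_i\Bigr|.
\end{equation}

Write $W(z)=\norm{w(z)}^2$, and let $\Pi(t)$ be the orthogonal projection onto the line spanned by $w(\nu(t))$. It extends analytically across the zeros of $w\circ\nu$. It defines a curve on the Frobenius unit sphere of the Hermitian matrices. For a Hermitian matrix $A$, the function $W(\nu(t))\tr(A\Pi(t))$ is a real form of degree $2k$ evaluated on $\nu$. By B\'ezout's theorem, it either vanishes identically or has at most $Ck$ zeros in $\mathcal J$. By (F5), the curve $\Pi$ has length at most $Ck$ on $\mathcal J$.

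It follows that $\mathcal J$ has a subinterval $\mathcal J'$ of length $c/k$ on which $\norm{\Pi(t)-\Pi(t')}_2\leq1$. Equivalently, $\tr(\Pi(t)\Pi(t'))\geq1/2$ for $t,t'\in\mathcal J'$. The Cauchy--Schwarz inequality for $GW$ gives
\[
|g(t,t')|^2\,\tr(\Pi(t)\Pi(t'))\leq g(t,t)\,g(t',t')\leq4.
\]
So $|g|\leq3$ on $\mathcal J'\times\mathcal J'$. Applying~\eqref{eq:wronskian} in each variable yields $|G_{ij}|\leq Ck^{2N}$.

Since $\varphi_j(t)-\varphi_j(-t)=O(t^b)$, parts (i) and (ii) of Lemma~\ref{lem:pair} give
\[
0\leq f(i\theta)\leq\eta-\theta^2+Ck^{2N}\theta^{2b}\qquad(0<\theta\leq1/2).
\]
Take $\theta^{2(b-1)}=ck^{-2N}$ with $c$ small. Then $\eta\geq\theta^2/2\geq ck^{-2N/(b-1)}$. As $N\leq n^e$ and $b-1=2^{n-4}$, the theorem follows.
\end{proof}

\begin{thebibliography}{CKMR07}

\bibitem[BE95]{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

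\bibitem[BL24]{BL} A.~Taveira Blomenhofer and M.~Laurent. Moment-sos and spectral hierarchies for polynomial optimization on the sphere and quantum de Finetti theorems. arXiv:2412.13191.

\bibitem[Bro88]{Bro} W.~D.~Brownawell. Local Diophantine Nullstellen inequalities. \emph{J. Amer. Math. Soc.} 1, 1988.

\bibitem[CD99]{CD} D.~W.~Catlin and J.~P.~D'Angelo. An isometric imbedding theorem for holomorphic bundles. \emph{Math. Res. Lett.} 6, 1999.

\bibitem[CKMR07]{CKMR} M.~Christandl, R.~K\"onig, G.~Mitchison and R.~Renner. One-and-a-half quantum de Finetti theorems. \emph{Comm. Math. Phys.} 273, 2007.

\bibitem[DJL24]{DJL} H.~Derksen, N.~Johnston and B.~Lovitz. $\mathcal X$-arability of mixed quantum states. arXiv:2409.18948.

\bibitem[GKZ94]{GKZ} I.~M.~Gelfand, M.~M.~Kapranov and A.~V.~Zelevinsky. \emph{Discriminants, Resultants, and Multidimensional Determinants}. Birkh\"auser, 1994.

\bibitem[HS26]{HS} D.~Henrion and M.~Safey El Din. Convergence rate of the moment-SOS hierarchy for univariate polynomial optimization. arXiv:2609.20544.

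\bibitem[KS14]{KS} K.~Kurdyka and S.~Spodzieja. Separation of real algebraic sets and the \L ojasiewicz exponent. \emph{Proc. Amer. Math. Soc.} 142, 2014.

\bibitem[LJ23]{LJ} B.~Lovitz and N.~Johnston. A hierarchy of eigencomputations for polynomial optimization on the sphere. arXiv:2310.17827.

\bibitem[MC25]{MC} E.~Moreno and V.~Chandrasekaran. Spectral methods for polynomial optimization. arXiv:2507.16272.

\bibitem[O'D17]{OD} R.~O'Donnell. SOS is not obviously automatizable, even approximately. In \emph{Innovations in Theoretical Computer Science}, 2017.

\bibitem[San76]{San} L.~A.~Santal\'o. \emph{Integral Geometry and Geometric Probability}. Addison-Wesley, 1976.

\bibitem[Ste96]{Ste} G.~Stengle. Complexity estimates for the Schm\"udgen Positivstellensatz. \emph{J. Complexity} 12, 1996.

\bibitem[Var08]{Var} D.~Varolin. Geometry of Hermitian algebraic functions. Quotients of squared norms. \emph{Amer. J. Math.} 130, 2008.

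\end{thebibliography}
\end{document}
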